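# Objective-free criteria for the Aubin property of efficient point and efficient solution maps in parametric vector optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which constraint maps $C$ make the efficient point map of a parametric vector optimization problem Lipschitz stable whatever the objective is. Throughout, $C$ is continuous, with nonempty compact values, on an open convex set of parameters. When the objective may depend on the parameter, Xue's sufficient condition $D_*C(\bar p,\bar x)(0)=\{0\}$ turns out to be necessary, already for two smooth convex criteria.

For convex-valued $C$ and convex objectives that do not depend on the parameter, we compute the exact worst-case displacement of the efficient sets. The Aubin property holds everywhere for all such objectives if and only if $C$ is constant or is a locally Lipschitz family of points and of segments sliding along their own lines. A convex-valued $C$ that is neither constant nor sliding admits two smooth convex criteria for which every Hölder estimate of order above $1/2$ fails. For each $\beta\in[0,1)$, it also admits two strongly convex $C^{1,\beta}$ criteria for which every estimate of order above $(1+\beta)/2$ fails. Both exponents are sharp. For nonconvex values we obtain a necessary condition in terms of contingent cones.

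**MSC:** 49K40; 90C29; 90C31; 49J53

**Keywords:** Parametric vector optimization; Efficient point map; Efficient solution map; Strict derivative; Aubin property; Upper Lipschitzian selection

## 1 Introduction

We study the family of vector optimization problems

$$\mathrm{Min}_K\{f(p,x)\mid x\in C(p)\},\tag{1}$$

indexed by a parameter $p$ in a nonempty open convex set $P\subset\mathbb R^m$. Here $f:P\times\mathbb R^n\to\mathbb R^s$ is the objective, $C:P\rightrightarrows\mathbb R^n$ is the constraint map, and $K\subset\mathbb R^s$ is a pointed closed convex cone. A point $y$ belongs to $\mathrm{Min}_KA$ when $(y-K)\cap A=\{y\}$. The image map, the efficient point map and the efficient solution map are

$$F(p)=f(p,C(p)),\qquad \mathcal F(p)=\mathrm{Min}_KF(p),\qquad S(p)=\{x\in C(p)\mid f(p,x)\in\mathcal F(p)\}.\tag{2}$$

We also put $M(p,y)=\{x\in C(p)\mid f(p,x)=y\}$.

The sensitivity of $\mathcal F$ and $S$ has been studied through tangent derivatives, from Tanino [17] to the recent work of Bao and Cao [4], and through coderivatives [7, 10]. Quantitative stability results usually rely on the structure of the objective. Linear problems are treated in [6]. For strongly convex criteria with Lipschitz gradients, solutions are Hölder of order $1/2$ under Lipschitz motions of a convex feasible set [12, 20], and scalarized solutions are Lipschitz under right-hand side perturbations of linear constraints [21]. The exponent $1/2$ is classical for metric projections, and particular moving sets show that it cannot be improved [1, 8].

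A theorem of Xue [19] is of a different kind. Its essential hypothesis is Levy's nonsingularity condition [13] on the strict derivative of the constraint map,

$$D_*C(\bar p,\bar x)(0)=\{0\}.\tag{3}$$

Under compactness and continuity assumptions, (3) gives the Aubin property of $\mathcal F$ at $(\bar p,\bar y)$ and the identity $D^*\mathcal F(\bar p,\bar y)=D^*F(\bar p,\bar y)$ on the whole dual space. It does so for every ordering cone and every locally Lipschitz objective with $M(\bar p,\bar y)=\{\bar x\}$. Xue remarks that (3) is strong. This raises the question addressed here: *which constraint maps guarantee the Aubin property regardless of the objective?*

For continuous $C$ with nonempty compact values, we obtain the following answers.

1. If the objective may depend on $p$, then (3) is necessary, even for two $C^\infty$ jointly convex criteria. For locally Lipschitz $C$, it is also necessary for the coderivative identity to hold for all objectives allowed in [19] (Theorem 3.1).
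2. If the values of $C$ are convex and the objective is convex and independent of $p$, then the worst-case displacement of the efficient sets is the supremum of the lengths of the lines of sight between the two feasible sets (Theorem 4.1).
3. In the same setting, the Aubin property holds everywhere for all objectives exactly when $C$ is locally Lipschitz and either constant or sliding, in the sense of Definition 5.3 (Corollary 5.1). If $C$ is neither constant nor sliding, then neither smoothness nor strong convexity of the criteria suffices on its own, and we find the sharp Hölder exponents (Theorem 5.2).
4. Without convexity of the values, a nonconstant $C$ admits a smooth convex parameter-free objective violating the Aubin property, provided that no contingent cone to a value of $C$ is contained in a ray (Theorem 5.1).

Earlier counterexamples, such as those in [1, 5, 11], concern particular sets or choose the set and the function together. Here the constraint map is prescribed, and the objective must be built for it. The objectives in items 3 and 4 also rule out locally upper Lipschitzian selections, a hypothesis used in exact sensitivity formulas [15, 19].

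Section 2 fixes the terminology. Section 3 deals with parameter-dependent objectives. Section 4 contains the worst-case formula, and Sect. 5 contains the instability theorems and the classification.

## 2 Basic definitions and preliminaries

All norms are Euclidean, $B_r(x)$ is the closed ball of radius $r$ about $x$, and $d_H$ is the Hausdorff distance. **We always assume that $C$ has nonempty compact values and is continuous with respect to $d_H$.** Lipschitz continuity of set-valued maps also refers to $d_H$.

A map $f:\mathbb R^n\to\mathbb R^s$ is *$K$-convex* if $(1-t)f(a)+tf(b)-f((1-t)a+tb)\in K$ for all $a,b$ and $t\in[0,1]$. Such a map is locally Lipschitz, since the dual cone of $K$ spans $\mathbb R^s$. For problems with *two criteria* $f=(f_1,f_2)$ we take $K=\mathbb R^2_+$. The class $C^{1,\beta}$ consists of the functions with locally $\beta$-Hölder gradient, and $C^{1,0}=C^1$.

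**Definition 2.1** For $z\in\Omega$, we write $T(z,\Omega)$, $\hat N(z,\Omega)$ and $N(z,\Omega)$ for the contingent, Fréchet normal and limiting normal cones [16]. Let $\Phi$ be a set-valued map and $(\bar p,\bar y)\in\operatorname{gph}\Phi$. Its *coderivative* is

$$D^*\Phi(\bar p,\bar y)(y^*)=\{p^*\mid (p^*,-y^*)\in N((\bar p,\bar y),\operatorname{gph}\Phi)\}.$$

The graph of its *strict derivative* $D_*\Phi(\bar p,\bar y)$ consists of the limits of $(z_k'-z_k)/t_k$, where $t_k\downarrow0$ and $z_k,z_k'\to(\bar p,\bar y)$ in $\operatorname{gph}\Phi$.

**Definition 2.2** The map $\Phi$ has the *Aubin property* at $(\bar p,\bar y)$ if, for some $L$,

$$\operatorname{dist}(y,\Phi(p'))\le L\|p-p'\|$$

for all $p,p'$ near $\bar p$ and all $y\in\Phi(p)$ near $\bar y$. It admits a *locally upper Lipschitzian selection* at $(\bar p,\bar y)$ if there are $L$ and points $y(p)\in\Phi(p)$ with $\|y(p)-\bar y\|\le L\|p-\bar p\|$ for all $p\in\operatorname{dom}\Phi$ near $\bar p$. The first property implies the second.

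**Proposition 2.1** ([13]) *Condition (3) holds if and only if there is $L$ such that*

$$\|x-x'\|\le L\|p-p'\|\quad\text{for all }(p,x),(p',x')\in\operatorname{gph}C\text{ near }(\bar p,\bar x).\tag{4}$$

The next observation lets us detect the motion of a minimizer in the efficient point map.

**Proposition 2.2** *Consider two criteria, and let $x_0$ minimize $f_1(p,\cdot)$ over $C(p)$. Then $f_2(p,x)\le f_2(p,x_0)$ for every $x\in S(p)$. If $x_0$ is the only minimizer, then $x_0\in S(p)$ and $M(p,f(p,x_0))=\{x_0\}$.*

*Proof* A feasible point with a larger value of $f_2$ is dominated by $x_0$. If $x_0$ is the only minimizer, every other feasible point has a larger value of $f_1$. □

## 3 Necessity of the nonsingularity condition

Fix $(\bar p,\bar x)\in\operatorname{gph}C$. Call $f$ *admissible* if it is locally Lipschitz, $\bar x\in S(\bar p)$, and $M(\bar p,\bar y)=\{\bar x\}$ for $\bar y=f(\bar p,\bar x)$.

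We need a smooth variant, on countable sets, of the theorem of Baes, Diehl and Necoara [2] that continuous maps are solution maps of jointly convex programs.

**Proposition 3.1** *Let $Q\subset\mathbb R^m$ be countable and compact, and let $\xi:Q\to\mathbb R^n$ be continuous. There is a $C^\infty$ convex function $\varphi$ on $\mathbb R^m\times\mathbb R^n$ such that $\xi(p)$ is the only minimizer of $\varphi(p,\cdot)$ for each $p\in Q$.*

*Proof* For $q\in Q$ and $i\in\mathbb N$, put

$$h_{q,i}(p,x)=\theta_i\bigl(\|x-\xi(q)\|^2-1/i\bigr)-\|p-q\|^2.$$

Since $\xi$ is bounded and uniformly continuous, we can choose $\theta_i>0$ so that $h_{q,i}(p,\xi(p))\le0$ for all $p,q\in Q$.

Let $G:\mathbb R\to\mathbb R$ be $C^\infty$ and convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$, with $G'\le1$. The function $(a,b)\mapsto a+G(b-a)$ is convex and nondecreasing in each variable. As $\|p\|^2$ and $\|p\|^2+h_{q,i}$ are convex, so is $\|p\|^2+G(h_{q,i})$. Hence

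$$\varphi(p,x)=\|p\|^2+\sum_{q,i}\eta_{q,i}\,G(h_{q,i}(p,x))$$

is convex and $C^\infty$ if the weights $\eta_{q,i}>0$ have sum at most one and decrease fast enough.

For $p\in Q$ we have $\varphi(p,\xi(p))=\|p\|^2$. If $x\ne\xi(p)$, then $h_{p,i}(p,x)>0$ for large $i$, so $\varphi(p,x)>\|p\|^2$. □

**Theorem 3.1** *The following assertions are equivalent.*

(i) *Condition (3) holds.*

(ii) *For every $s$, $K$ and admissible $f$, the map $\mathcal F$ has the Aubin property at $(\bar p,\bar y)$.*

(iii) *The same holds for every admissible pair of $C^\infty$ jointly convex criteria.*

*If $C$ is Lipschitz near $\bar p$, they are also equivalent to*

(iv) *$D^*\mathcal F(\bar p,\bar y)=D^*F(\bar p,\bar y)$ for every $s$, $K$ and admissible $f$.*

*Proof* (i)⇒(ii), (iv). These implications are due to Xue [19]; we recall the argument. By (4) and continuity, $\operatorname{gph}C$ coincides near $(\bar p,\bar x)$ with the graph of a Lipschitz function $\xi$.

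Suppose that $(p_k,y_k)\to(\bar p,\bar y)$, $x_k\in C(p_k)$ and $f(p_k,x_k)\in y_k-K$. Every cluster point $x$ of $(x_k)$ lies in $C(\bar p)$ and satisfies $f(\bar p,x)\in\bar y-K$, so $x=\bar x$. Thus $x_k=\xi(p_k)$ eventually. It follows that, near $(\bar p,\bar y)$, both $\operatorname{gph}F$ and $\operatorname{gph}\mathcal F$ coincide with the graph of $p\mapsto f(p,\xi(p))$.

(ii)⇒(iii) is trivial.

(iii)⇒(i). If (3) fails, there are $(p_k,x_k),(p_k',x_k')\to(\bar p,\bar x)$ in $\operatorname{gph}C$ with $\|x_k'-x_k\|>k\|p_k'-p_k\|$. By continuity of $C$, we may move these points slightly so that $\bar p,p_1,p_1',p_2,p_2',\dots$ are pairwise distinct. We may also assume that $(x_k'-x_k)/\|x_k'-x_k\|\to w$.

Apply Proposition 3.1 to $\xi(\bar p)=\bar x$, $\xi(p_k)=x_k$, $\xi(p_k')=x_k'$, and put $f(p,x)=(\varphi(p,x),\langle w,x\rangle)$. By Proposition 2.2, $f$ is admissible, $y_k':=f(p_k',x_k')\in\mathcal F(p_k')$, and for large $k$,

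$$\operatorname{dist}(y_k',\mathcal F(p_k))\ge\langle w,x_k'-x_k\rangle>\tfrac k2\|p_k'-p_k\|.$$

Since $y_k'\to\bar y$, (iii) fails.

(iv)⇒(i). Let $C$ be Lipschitz near $\bar p$, and suppose that (3) fails. A single-valued localization of $C$ would satisfy (4). So there are $p_k\to\bar p$ and distinct points $x_k,x_k'\in C(p_k)$, both tending to $\bar x$. Choose $c$ with $\|c\|<1$, outside countably many hyperplanes, so that

$$g(x)=\|x-\bar x\|+\langle c,x-\bar x\rangle$$

satisfies $g(x_k)\ne g(x_k')$ for all $k$.

Take $s=1$ and $K=\mathbb R_+$. Then $g$ is admissible with $\bar y=0$. The maps $F_0(p)=g(C(p))$ and $v(p)=\min F_0(p)$ are $L$-Lipschitz near $\bar p$ for some $L>0$. For every small $\varepsilon>0$, the graph of $F_0$ meets the connected open set

$$\Omega_\varepsilon=\{(p,y)\mid\|p-\bar p\|<\varepsilon,\ 0<y-v(p)<\varepsilon\}.$$

If it contains some $\Omega_\varepsilon$, then it coincides locally with the epigraph of $v$, and $D^*F_0(\bar p,0)(-1)=\emptyset$. But $D^*v(\bar p)(-1)$ is the limiting subdifferential of the Lipschitz function $-v$, which is nonempty [16, 9.13 and 9.24]. So $g$ violates (iv).

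Otherwise every $\Omega_\varepsilon$ contains a boundary point of $\operatorname{gph}F_0$, and hence a point with a nonzero Fréchet normal. We obtain distinct points $(q_k,y_k)\to(\bar p,0)$ of $\operatorname{gph}F_0$, with $y_k>v(q_k)$, and nonzero Fréchet normals $(p_k^*,-y_k^*)$ at them. Since $\|p_k^*\|\le L|y_k^*|$, we may assume that $y_k^*=y^*\in\{-1,1\}$ and $p_k^*\to p^*$ with $\|p^*\|\le L$.

Choose disjoint sets $B_{r_k}(q_k)\times[y_k-r_k,y_k+r_k]$ strictly above the graph of $v$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$ and equal to one near zero. Fix a unit vector $e$ and $\theta\in(0,1]$ with $3L\theta\max|\chi'|\le1/2$. The function

$$h(p,y)=\sum_k3L\langle e,p-q_k\rangle\,\chi\Bigl(\frac{\|p-q_k\|}{\theta r_k}\Bigr)\chi\Bigl(\frac{y-y_k}{r_k}\Bigr)$$

is Lipschitz, and it is $\frac12$-Lipschitz in $y$. So $(p,y)\mapsto(p,y+h(p,y))$ is a homeomorphism that is increasing in $y$, fixes the graph of $v$, and is an affine shear near each $(q_k,y_k)$.

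The objective $f(p,x)=g(x)+h(p,g(x))$ is therefore admissible, and $\mathcal F(p)=\{v(p)\}$. Moreover, $(p_k^*+3Ly^*e,-y^*)$ is a Fréchet normal to $\operatorname{gph}F$ at $(q_k,y_k)$. Thus $D^*F(\bar p,0)(y^*)$ contains a vector of norm at least $2L$, whereas $D^*\mathcal F(\bar p,0)(y^*)\subset B_L(0)$. Again (iv) fails. □

*Remark 3.1* Both constructions exploit the dependence of $f$ on $p$. If the objective is fixed and only the constraints move, (3) is no longer necessary, as a constant map $C$ shows. **From now on, $f=f(x)$ does not depend on the parameter.**

## 4 Worst-case sensitivity of the efficient point and solution maps

For a compact set $A$, let $S_f(A)$ be the set of efficient solutions of $f$ over $A$.

**Definition 4.1** The *visibility distance* between nonempty compact convex sets $A,B\subset\mathbb R^n$ is

$$d_V(A,B)=\sup\bigl\{\|a-b\|\ \big|\ a\in A,\ b\in B,\ [a,b]\cap B=\{b\}\text{ or }[a,b]\cap A=\{a\}\bigr\}.\tag{5}$$

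This quantity plays for convex vector objectives the role that the Demyanov distance [9] plays for linear scalar ones. The proof uses lexicographic separation; see [14].

**Theorem 4.1** *Let $A,B\subset\mathbb R^n$ be nonempty, compact and convex.*

(i) *For every $s$, $K$ and $K$-convex $f$,*

$$d_H(S_f(A),S_f(B))\le d_V(A,B).$$

*If $f$ is $L$-Lipschitz on $A\cup B$, then $d_H(\mathrm{Min}_Kf(A),\mathrm{Min}_Kf(B))\le L\,d_V(A,B)$.*

(ii) *The supremum of each of these two Hausdorff distances, over all $1$-Lipschitz $f$ with two convex criteria, equals $d_V(A,B)$.*

*Proof* (i) Let $a\in S_f(A)$. The set $W=f(A)+K-f(a)$ is convex, contains $K$, and meets $-K$ only at zero.

Put $V_0=\mathbb R^s$. As long as $K\cap V_{j-1}\ne\{0\}$, the origin is not an interior point of $W\cap V_{j-1}$ relative to $V_{j-1}$. So there is a nonzero $\lambda_j\in V_{j-1}$ that is nonnegative on $W\cap V_{j-1}$, and we put $V_j=V_{j-1}\cap\lambda_j^\perp$. After $r\le s$ steps, possibly none, we reach $K\cap V_r=\{0\}$.

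The map $y\mapsto(\langle\lambda_j,y\rangle)_{j\le r}$ is lexicographically nonnegative on $W$ and lexicographically positive on $K\setminus\{0\}$. Let $g$ be its composition with $f$. With respect to the lexicographic order, $g$ is convex, $a$ minimizes $g$ over $A$, and the minimizers of $g$ over $B$ form a nonempty compact subset of $S_f(B)$. Let $b$ be one of these minimizers nearest to $a$.

If $g(a)\le g(b)$, then $g\le g(b)$ on $[a,b]$. Every point of $[a,b]\cap B$ is then a minimizer over $B$, so $[a,b]\cap B=\{b\}$. If $g(b)<g(a)$, then $g<g(a)$ on $(a,b]$, so $[a,b]\cap A=\{a\}$. In both cases $\|a-b\|\le d_V(A,B)$. Symmetry gives the first estimate, and the second follows from it.

(ii) By symmetry it suffices to consider distinct $a\in A$ and $b\in B$ with $[a,b]\cap B=\{b\}$. Put $w=(b-a)/\|b-a\|$ and, for $0<\theta<1$,

$$f(x)=\bigl(\sqrt{1-\theta^2}\,\operatorname{dist}(x,[a,b]),\ \theta\langle w,x-a\rangle\bigr).$$

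This map is $1$-Lipschitz. By Proposition 2.2, $b\in S_f(B)$ and $\langle w,x-a\rangle\le0$ on $S_f(A)$. The two Hausdorff distances are therefore at least $\|a-b\|$ and $\theta\|a-b\|$, respectively. Let $\theta\uparrow1$. □

The following estimate has a constant independent of the objective and of the ordering cone. It is related to the continuity estimates for intersections with uniformly convex sets in [3].

**Corollary 4.1** *Suppose that each $C(p)$ is an intersection of closed balls of radius $R$. Then, for every $K$ and every $K$-convex $f$,*

$$d_H(S(p),S(p'))\le\sqrt{2Rd+d^2},\qquad d=d_H(C(p),C(p')).\tag{6}$$

*Proof* Let $a\in C(p)$ and $b\in C(p')$ be distinct, with $[a,b]\cap C(p')=\{b\}$. Separating $[a,b)$ from $C(p')$ gives an outer unit normal $\nu$ to $C(p')$ at $b$ with $\langle\nu,a-b\rangle\ge0$. An intersection of balls of radius $R$ lies in $B_R(b-R\nu)$ for every outer unit normal $\nu$ at $b$ [18]. Hence

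$$(R+d)^2\ge\|a-b+R\nu\|^2\ge\|a-b\|^2+R^2.$$

Now use symmetry and Theorem 4.1. □

## 5 Aubin property for parameter-free objectives

**Definition 5.1** Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. An objective $f$ is *$\omega$-unstable* for $C$ if there are $(\bar p,\bar x)\in\operatorname{gph}S$ and $p_k\to\bar p$, $p_k\ne\bar p$, such that $M(\bar p,\bar y)=\{\bar x\}$ for $\bar y=f(\bar x)$, and

$$\frac{\operatorname{dist}(\bar y,\mathcal F(p_k))}{\omega(\|p_k-\bar p\|)}\to\infty,\qquad \frac{\operatorname{dist}(\bar x,S(p_k))}{\omega(\|p_k-\bar p\|)}\to\infty.\tag{7}$$

For $\omega(t)=t$, this means that neither $\mathcal F$ nor $S$ admits a locally upper Lipschitzian selection at the reference point. In particular, neither has the Aubin property there.

Theorem 4.1 uses a different objective for each pair of feasible sets. The next proposition combines infinitely many lines of sight into a single objective. It is a gliding hump argument, in the spirit of the constructions of convex functions from nested sublevel sets in [5].

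**Proposition 5.1** *Let $\emptyset\ne Z\subset\operatorname{gph}C$. Suppose that for every $\hat z\in Z$ and $\varepsilon\in(0,1]$ there are points $(p',a)\in Z$ and $(p,b)\in\operatorname{gph}C$ within distance $\varepsilon$ of $\hat z$, with $p\neq p'$, and numbers $r,\delta\in(0,\varepsilon]$ such that*

$$\omega(2\|p-p'\|)\le\varepsilon r,\tag{8}$$

$$\operatorname{dist}(x,[a,b])\ge4\delta\quad\text{for all }x\in C(p)\cap B_r(a).\tag{9}$$

(i) *There is an $\omega$-unstable objective $(f_1,f_2)$ in which $f_1$ is $C^\infty$ and convex, and $f_2$ is the squared distance to a point.*

(ii) *Let $\beta\in[0,1)$, and suppose that one can always arrange in addition that*

$$\|a-b\|\le\varepsilon\delta^{(1+\beta)/2}\quad\text{if }C(p)\cap B_r(a)\ne\emptyset.\tag{10}$$

*Then $f_1$ can be taken strongly convex and $C^{1,\beta}$ instead.*

*Proof* Start with $z_0=(p_0',a_0)\in Z$ and $\varepsilon_1\in(0,1/16]$ such that $B_{2\varepsilon_1}(p_0')\subset P$. Given $z_{k-1}$ and $\varepsilon_k$, the hypothesis provides $z_k=(p_k',a_k)\in Z$, $(p_k,b_k)$, $r_k$ and $\delta_k$.

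Mollify $(\operatorname{dist}(\cdot,[a_k,b_k])-2\delta_k)_+$ with a standard kernel supported in $B_{\delta_k}(0)$. The result is a $C^\infty$ convex $1$-Lipschitz function $g_k$ with $\|\nabla^2g_k\|\le c_n/\delta_k$, where $c_n$ depends only on $n$, and

$$(\operatorname{dist}(x,[a_k,b_k])-3\delta_k)_+\le g_k(x)\le(\operatorname{dist}(x,[a_k,b_k])-\delta_k)_+.\tag{11}$$

In case (i), put $\sigma=0$ and choose $\eta_k\in(0,\varepsilon_k]$ so that $\eta_kg_k$ and its derivatives up to order $k$ are bounded by $2^{-k}$ on $B_k(0)$. In case (ii), put $\sigma=1$ and $\eta_k=\varepsilon_k\delta_k^\beta$. In both cases continue with

$$\varepsilon_{k+1}=\tfrac1{16}\min\{\eta_k\delta_k,\ r_k,\ \|p_k-p_k'\|\}.$$

Then $\varepsilon_{k+1}\le\varepsilon_k/16$. For $j>k$, the points $z_j$ and $(p_j,b_j)$ lie within $2\varepsilon_{k+1}$ of $z_k$. Both sequences thus converge to a point $(\bar p,\bar x)\in\operatorname{gph}C$, which satisfies the same bound. Since $2\varepsilon_{k+1}\le\delta_k$, (11) shows that $g_k$ vanishes at $\bar x$ and at every $b_j$ with $j\ge k$. Define

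$$f_1(x)=\sigma\|x-\bar x\|^2+\sum_{k\ge1}\eta_kg_k(x).$$

In case (i), $f_1$ is $C^\infty$ and convex. In case (ii), it is strongly convex and $C^{1,\beta}$, because $\sum\varepsilon_k<\infty$ and

$$\eta_k\|\nabla g_k(x)-\nabla g_k(x')\|\le\eta_k\min\{2,c_n\|x-x'\|/\delta_k\}\le(2+c_n)\varepsilon_k\|x-x'\|^\beta.$$

By (11), $\bar x$ is the only zero of the nonnegative function $f_1$.

Let $x_k$ minimize $f_1$ over $C(p_k)$. Continuity of $C$ gives $x_k\to\bar x$. We claim that $\|x_k-a_k\|>r_k$. Otherwise (9) and (11) give $f_1(x_k)\ge\eta_k\delta_k$. On the other hand, $g_j(b_k)=0$ for $j\le k$, and $g_j(b_k)\le\|b_k-\bar x\|\le1$ for $j>k$. Using (10) when $\sigma=1$, we obtain

$$f_1(b_k)\le\sigma\bigl(2\|a_k-b_k\|^2+8\varepsilon_{k+1}^2\bigr)+2\varepsilon_{k+1}\le\Bigl(2\varepsilon_k+\frac1{32}+\frac18\Bigr)\eta_k\delta_k<\eta_k\delta_k.$$

This contradicts the minimality of $x_k$ and proves the claim.

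Consequently $D_k:=\|x_k-\bar x\|\ge r_k/2$. Also $0<\|p_k-\bar p\|\le2\|p_k-p_k'\|$, so (8) yields

$$\frac{D_k}{\omega(\|p_k-\bar p\|)}\ge\frac1{2\varepsilon_k}\to\infty.$$

Pass to a subsequence along which $(\bar x-x_k)/D_k\to e$, and put $f_2(x)=\|x-\bar x+e\|^2$. Then $f_2(\bar x)=1$, and $f_2(x_k)\le1-D_k$ for large $k$. By Proposition 2.2, $\bar x\in S(\bar p)$, $M(\bar p,\bar y)=\{\bar x\}$, and $f_2\le1-D_k$ on $S(p_k)$. Hence

$$\operatorname{dist}(\bar y,\mathcal F(p_k))\ge D_k,\qquad\operatorname{dist}(\bar x,S(p_k))\ge1-\sqrt{1-D_k}\ge D_k/2,$$

which gives (7). □

We first apply this without any convexity of the feasible sets.

**Definition 5.2** A point $(p,x)\in\operatorname{gph}C$ is *moving* if $x\notin C(q)$ for parameters $q$ arbitrarily close to $p$. It is a *spike* if $T(x,C(p))$ is contained in a ray. This includes the case where $x$ is isolated in $C(p)$.

**Theorem 5.1** *Suppose that some moving point of $C$ has a neighborhood free of spikes. Then there are two $C^\infty$ convex criteria that are $\omega$-unstable for $\omega(t)=t$. This applies, in particular, to every nonconstant $C$ without spikes.*

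*Proof* If $a\in C(q_1)\setminus C(q_0)$, let $q$ be the first point of $[q_0,q_1]$ with $a\in C(q)$. Then $(q,a)$ is moving. So the last assertion follows from the first.

Let $O$ be an open neighborhood as in the statement, and let $Z$ be the set of moving points in $O$. We verify the hypothesis of Proposition 5.1. Fix $(\hat p,\hat a)\in Z$. We may take $\varepsilon$ so small that $B_\varepsilon(\hat p,\hat a)\subset O$.

Choose $q_0$ near $\hat p$ with $\hat a\notin C(q_0)$. Parametrize $[q_0,\hat p]$ by arc length as $p(t)$, $0\le t\le t_1$, and put $d(t)=\operatorname{dist}(\hat a,C(p(t)))$. We may assume that $t_1<\varepsilon/4$ and $d<\varepsilon/4$.

Let $\kappa=d(0)/(2t_1)$, and let $t$ maximize $d(t)+\kappa t$. Since $d(t_1)=0$, we have $t<t_1$ and

$$d(t+\tau)\le d(t)-\kappa\tau\quad\text{for small }\tau>0.$$

Put $p=p(t)$. Take $\tau_j\downarrow0$ and points $a_j\in C(p(t+\tau_j))$ nearest to $\hat a$. They lie in the open ball of radius $d(t)>0$ about $\hat a$, which misses $C(p)$. Along a subsequence they converge to a point $b_0\in C(p)$ on the boundary of this ball. We claim that, along a further subsequence, there are $b_j\to b_0$ with

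$$[a_j,b_j]\cap C(p)=\{b_j\},\qquad\|a_j-b_j\|/\tau_j\to\infty.\tag{12}$$

If $\|a_j-b_0\|/\tau_j$ is unbounded, take $b_j=b_0$. Otherwise we may assume that $(a_j-b_0)/\tau_j\to v$. The unit vector $\nu=(\hat a-b_0)/d(t)$ satisfies $\langle\nu,v\rangle\ge\kappa$ and is nonpositive on $T:=T(b_0,C(p))$.

Let $e$ be a unit vector of $T$ making the smallest angle with $v$. It differs from $v/\|v\|$ because $v\notin T$. It differs from $-v/\|v\|$ because $T$ contains at least two unit vectors. Thus $v$ and $e$ are linearly independent. For $\lambda\ge0$, the vector $v+\lambda e$ makes a smaller angle with $v$ than $e$ does, so $v+\lambda e\notin T$.

Choose $x_j\to b_0$ in $C(p)\setminus\{b_0\}$ with $(x_j-b_0)/\|x_j-b_0\|\to e$. After thinning the sequence $(\tau_j,a_j)$, we have $\tau_j=o(\|x_j-b_0\|)$. The direction of $x_j-a_j$ then tends to $e$. Let $b_j$ be the first point of $C(p)$ on the segment from $a_j$ to $x_j$. If $\|a_j-b_j\|/\tau_j$ had a finite cluster point $\lambda$, then $(b_j-b_0)/\tau_j$ would cluster at $v+\lambda e$, which would then belong to $T$. This proves (12).

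For large $j$, put $a=a_j$, $b=b_j$ and $r=\|a-b\|/2$. Let $p'$ be the first point of $[p,p(t+\tau_j)]$ with $a\in C(p')$. Both $(p',a)$ and $(p,b)$ lie within $\varepsilon$ of $(\hat p,\hat a)$, and $(p',a)\in Z$. Also $r\le\varepsilon$, and (8) follows from (12). Finally, the compact set $C(p)\cap B_r(a)$ misses $[a,b]$, so (9) holds for small $\delta$. □

*Remark 5.1* Suppose that $C(p)$ is given by finitely many $C^1$ inequalities and at most $n-2$ equations, and that the Mangasarian–Fromovitz condition holds at all feasible points. Then every contingent cone has dimension at least two. Theorem 5.1 therefore applies whenever $C$ is nonconstant. In contrast, (3) forces $\bar x$ to be isolated in $C(\bar p)$.

For convex values we can identify all exceptions and measure the instability.

**Definition 5.3** The map $C$ is *sliding* if each of its values is a point or a segment, and the line $\operatorname{aff}C(p)$ is locally constant on the open set where $C(p)$ is not a point.

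**Proposition 5.2** *Let $C$ be convex-valued and neither constant nor sliding. Then there exist*

- *an open segment $\{p(t)\mid t\in J\}\subset P$, parametrized by arc length,*
- *a subspace $E\ne\{0\}$ with orthogonal projection $\pi$, an open ball $V\subset E$, and a unit vector $u\perp E$,*
- *a constant $\Lambda\ge1$ and a continuous map $(t,v)\mapsto\gamma_t(v)$ on $J\times V$,*

*such that the following hold with $C_t=C(p(t))$ and $\phi_t(v)=\langle u,\gamma_t(v)\rangle$:*

(a) *$\gamma_t(v)\in C_t$, $\pi\gamma_t(v)=v$, and $\gamma_t$ is $\Lambda$-Lipschitz;*

(b) *$\phi_t(v)=\max\{\langle u,x\rangle\mid x\in C_t,\ \pi x=v\}$;*

(c) *$t\mapsto\phi_t(v)$ is nonconstant for some $v\in V$;*

(d) *$\|\gamma_{t'}(v)-\gamma_t(v)\|\le2\Lambda\operatorname{dist}(\gamma_{t'}(v),C_t)$ whenever $\phi_{t'}(v)\ge\phi_t(v)$.*

We note a consequence of (a) and (b). The maximum in (b) is concave on $\pi C_t$, and each of its supergradients $g\in E$ at $v\in V$ has norm at most $\Lambda$. Thus

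$$\ell(x)=\langle u,x\rangle-\phi_t(v)-\langle g,\pi x-v\rangle\tag{13}$$

is a $2\Lambda$-Lipschitz affine function that is nonpositive on $C_t$ and vanishes at $\gamma_t(v)$.

*Proof of Proposition 5.2* Let $d\ge1$ be the largest dimension of a value of $C$. The set $P_d$ on which it is attained is open.

Suppose first that $\operatorname{aff}C$ is not locally constant at some $p_0\in P_d$. Let $E$ be the subspace parallel to $\operatorname{aff}C(p_0)$. Fix $d+1$ affinely independent points of $C(p_0)$, and let $x_i(p)$ be their metric projections onto $C(p)$. These depend continuously on $p$.

For $p$ in a small ball $P'$ about $p_0$, the points $\pi x_i(p)$ span a simplex containing a fixed open ball $V\subset E$. Let $\Gamma_p$ be the affine map on $E$ sending $\pi x_i(p)$ to $x_i(p)$. Its range is $\operatorname{aff}C(p)$, and it depends continuously on $p$. After shrinking $P'$, it is $\Lambda$-Lipschitz for a fixed $\Lambda\ge1$.

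There are $p_1\in P'$ and $v\in V$ with $\Gamma_{p_1}(v)\ne\Gamma_{p_0}(v)$. Let $u$ be their normalized difference, take an open segment in $P'$ containing $p_0$ and $p_1$, and put $\gamma_t=\Gamma_{p(t)}$. Then (a)–(c) hold. Every $x\in C_t$ equals $\gamma_t(\pi x)$, so

$$\|a-\gamma_t(\pi a)\|\le(1+\Lambda)\|a-x\|\quad\text{for all }a\in\mathbb R^n.$$

This gives (d).

Suppose now that $\operatorname{aff}C$ is locally constant on $P_d$. Then $d\ge2$, since $C$ is not sliding. If $C$ were locally constant on $P_d$, the set $\{p\mid C(p)=C(q)\}$ would be open and closed in $P$ for $q\in P_d$, and $C$ would be constant. So $C$ is not locally constant at some $p_0\in P_d$.

Translate the origin to the relative interior of $C(p_0)$. For $p$ in a small ball $P'$ about $p_0$, the sets $C(p)$ lie in one $d$-dimensional subspace $H$, between two fixed balls of $H$ with center zero and radii $0<R_0<R_1$. Choose $p_1\in P'$ with $C(p_1)\ne C(p_0)$. The radial functions of these sets differ at some unit vector $u\in H$.

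Put $E=H\cap u^\perp$, let $V$ be the open ball of radius $R_0/2$ about zero in $E$, and choose the segment as before. Define $\phi_t$ by (b), and put $\gamma_t(v)=v+\phi_t(v)u$. The concave function $\phi_t$ takes values in $[0,R_1]$ on the ball of radius $R_0$, so (a) holds with $\Lambda=1+2R_1/R_0$. Property (c) holds at $v=0$. Evaluating (13) at $\gamma_{t'}(v)$ gives (d). Continuity of $\gamma$ follows from (a), (d) and the continuity of $C$. □

**Theorem 5.2** *Let $C$ be convex-valued and neither constant nor sliding, and let $\omega$ be as in Definition 5.1.*

(i) *If $\omega(t)=o(t^{1/2})$ as $t\downarrow0$, there is an $\omega$-unstable pair of $C^\infty$ convex criteria.*

(ii) *If $\beta\in[0,1)$ and $\omega(t)=o(t^{(1+\beta)/2})$ as $t\downarrow0$, there is an $\omega$-unstable pair of strongly convex $C^{1,\beta}$ criteria.*

*Proof* We verify (8)–(10), taking $\beta=0$ for assertion (i). Use the objects of Proposition 5.2. Let $Z_0$ consist of all $(t,v)\in J\times V$ such that $\theta\mapsto\phi_\theta(v)$ is constant on no neighborhood of $t$. This set is nonempty by (c). Let $Z$ be its image under $(t,v)\mapsto(p(t),\gamma_t(v))$.

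Fix $(\hat t,\hat v)\in Z_0$, $\varepsilon\in(0,1]$ and a unit vector $w\in E$. Choose an open interval $J'\subset J$ about $\hat t$ and an open ball $V'\subset V$ about $\hat v$ so that the image of $J'\times V'$ lies within $\varepsilon$ of the image of $(\hat t,\hat v)$.

There are $t_0,t_1\in J'$ with $\phi_{t_1}(\hat v)>\phi_{t_0}(\hat v)$. Put $\psi_t(\xi)=\phi_t(\hat v+\xi w)$. By continuity, there are $h,\kappa>0$ such that $\hat v+2hw\in V'$ and

$$\int_0^h(\psi_{t_1}-\psi_{t_0})\,d\xi\ge2\kappa h|t_1-t_0|.$$

Let $c=\min\{1,\kappa/(4\Lambda),\sqrt{\kappa h/(2\Lambda)}\}$. For a positive integer $N$, set

$$\tau=\frac{|t_1-t_0|}N,\qquad\delta=\frac{c\tau}4,\qquad l=\frac{\varepsilon c}{2\Lambda}\,\delta^{(1+\beta)/2},\qquad r=\frac l2.$$

Take $N$ so large that $\tau\le1$, $l\le h$, $\max\{r,\delta\}\le\varepsilon$ and $\omega(2\tau)\le\varepsilon r$. Since $l\le c\sqrt\tau$, we have $2\Lambda l^2\le\kappa h\tau$.

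Divide the interval between $t_0$ and $t_1$ into $N$ equal parts. Two adjacent division points $t,t''$ satisfy

$$\int_0^h(\psi_{t''}-\psi_t)\,d\xi\ge2\kappa h\tau.$$

Let $\psi_t'$ be the right derivative of the concave $\Lambda$-Lipschitz function $\psi_t$. Then

$$\int_0^h\bigl[\psi_t(\xi+l)-l\psi_t'(\xi+l)-\psi_t(\xi)\bigr]d\xi\le l\int_0^h\bigl[\psi_t'(\xi)-\psi_t'(\xi+l)\bigr]d\xi\le2\Lambda l^2.$$

Subtracting these inequalities, we find $\xi\in[0,h]$ with

$$\psi_{t''}(\xi)-\psi_t(\xi+l)+l\psi_t'(\xi+l)\ge\kappa\tau.\tag{14}$$

By concavity, (14) implies $\psi_{t''}(\xi)>\psi_t(\xi)$. Let $t'$ be the point between $t$ and $t''$ that is nearest to $t$ and satisfies $\psi_{t'}(\xi)=\psi_{t''}(\xi)$. With $v=\hat v+\xi w$, we have $(t',v)\in Z_0$. Put

$$p=p(t),\qquad p'=p(t'),\qquad a=\gamma_{t'}(v),\qquad b=\gamma_t(v+lw).$$

Then $0<\|p-p'\|\le\tau$, so (8) holds.

Choose a supergradient $g$ of $\phi_t$ at $v+lw$ with $\langle g,w\rangle=\psi_t'(\xi+l)$. Let $\ell$ be the corresponding function (13), based at $v+lw$. Then $\ell(b)=0$, and $\ell(a)\ge\kappa\tau$ by (14).

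Suppose that $x\in C_t\cap B_r(a)$, and let $z$ be the point of $[a,b]$ nearest to $x$. We have $\|z-a\|\le r$ and $\|a-b\|\ge\|\pi(a-b)\|=2r$, so $\ell(z)\ge\kappa\tau/2$. Since $\ell(x)\le0$,

$$\|x-z\|\ge\frac{\kappa\tau}{4\Lambda}\ge4\delta,$$

which is (9). When such an $x$ exists, (a) and (d) also give

$$\|a-b\|\le\|a-\gamma_t(v)\|+\Lambda l\le2\Lambda l\le\varepsilon\delta^{(1+\beta)/2},$$

which is (10). Proposition 5.1 now applies. □

Take $\omega(t)=t^\alpha/\log(2+1/t)$, with $\alpha=1/2$ in (i) and $\alpha=(1+\beta)/2$ in (ii). This gives a single objective for which every Hölder estimate of order greater than $\alpha$ fails. The next example shows that the exponents are sharp and that $\beta=1$ must be excluded.

*Example 5.1* Let $m=n\ge2$ and $C(p)=B_1(p)$. This map is neither constant nor sliding. By Corollary 4.1, $S$ and $\mathcal F$ are locally Hölder of order $1/2$ for every convex objective.

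Now let $K=\mathbb R^s_+$, and let all criteria be $\mu$-strongly convex and $C^{1,\beta}$, where $0\le\beta\le1$. Restrict $p,p'$ to a bounded set, and let $L$ be a common Hölder constant of the gradients on a sufficiently large ball.

A point $x\in S(p)$ minimizes some convex combination $\varphi$ of the criteria over $C(p)$. The unique minimizer $x'$ of $\varphi$ over $C(p')$ belongs to $S(p')$. With $q=p'-p$, we have $x+q\in C(p')$ and $x'-q\in C(p)$. The optimality conditions give

$$\langle\nabla\varphi(x')-\nabla\varphi(x),q\rangle\ge\langle\nabla\varphi(x')-\nabla\varphi(x),x'-x\rangle\ge0.$$

Together with quadratic growth, this yields

$$\mu\|x'-x-q\|^2\le[\varphi(x+q)-\varphi(x)]+[\varphi(x'-q)-\varphi(x')]\le2L\|q\|^{1+\beta}.$$

So $S$ and $\mathcal F$ are locally Hölder of order $(1+\beta)/2$. For $\beta=1$ they are locally Lipschitz.

We can now answer the question of Sect. 1 for convex problems.

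**Corollary 5.1** *Let $C$ be convex-valued. The following assertions are equivalent.*

(i) *The map $C$ is locally Lipschitz and either constant or sliding.*

(ii) *For every $s$, $K$ and $K$-convex $f$, the maps $S$ and $\mathcal F$ are locally Lipschitz.*

(iii) *For every pair of $C^\infty$ convex criteria, $\mathcal F$ has the Aubin property at every point of its graph.*

*If $C$ is locally Lipschitz and $\beta\in[0,1)$, they are also equivalent to*

(iv) *For every pair of strongly convex $C^{1,\beta}$ criteria, $\mathcal F$ admits a locally upper Lipschitzian selection at every point of its graph.*

*Proof* (i)⇒(ii). The constant case is trivial. Let $C$ be sliding and $L$-Lipschitz on a ball containing $p$ and $p'$.

If no value of $C$ on $[p,p']$ is a point, then $C(p)$ and $C(p')$ lie on one line. For segments on a line, $d_V=d_H$. If instead $C(q)=\{z\}$ for some $q\in[p,p']$, then all $a\in C(p)$ and $b\in C(p')$ satisfy

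$$\|a-b\|\le\|a-z\|+\|z-b\|\le L\|p-p'\|.$$

In both cases $d_V(C(p),C(p'))\le L\|p-p'\|$, and Theorem 4.1 gives (ii).

Assertion (ii) implies (iii) and (iv). By Theorem 5.2 with $\omega(t)=t$, each of (iii) and (iv) forces $C$ to be constant or sliding. It remains to show that a sliding map satisfying (iii) is locally Lipschitz.

Write $C(p)=[z(p)-e(p),z(p)+e(p)]$. For $f(x)=(\pm x_i,0)$, the map $\mathcal F$ is the continuous single-valued map

$$p\mapsto(\pm z_i(p)-|e_i(p)|,\,0).$$

By (iii), $z$ and $\|e\|$ are therefore locally Lipschitz, say with constant $L$ on a ball containing $p$ and $p'$. If $e$ has no zero on $[p,p']$, the two segments lie on one line. Otherwise $\|e(p)\|+\|e(p')\|\le L\|p-p'\|$. In either case $d_H(C(p),C(p'))\le2L\|p-p'\|$. □

*Example 5.2* Let $C(p)=[0,p]\times\{0\}$ for $p\ge0$, and $C(p)=\{0\}\times[0,-p]$ for $p<0$. Condition (3) fails at every point of $\operatorname{gph}C$. However, $C$ is sliding and $1$-Lipschitz. So $S$ is $1$-Lipschitz for every convex parameter-free objective and every ordering cone.

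*Remark 5.2* The counterexamples with two criteria extend to every cone $K$ of dimension at least two. Choose a plane meeting $K$ in a two-dimensional sector, let $k_1,k_2$ generate its edges, and use the objective $f_1k_1+f_2k_2$.

*Remark 5.3* Theorem 3.1 concerns a single reference point, whereas Corollary 5.1 concerns stability at all points. For parameter-free objectives we do not characterize stability at one prescribed point. For nonconvex values, Theorem 5.1 gives a necessary condition only.
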